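# The Sample Cost of Resilience: Light Tails Do Not Give Gaussian Confidence Sets in General Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many samples are needed to build a small confidence ball for the mean of a resilient random vector, such as the residual of a control variate, in an arbitrary norm. The benchmark is the number of samples needed for Gaussian data. We show that it can be matched in every norm if and only if the resilience function is bounded. In particular, there are norms on $\mathbb R^d$ in which $O(\log d)$ samples suffice for all Gaussians with marginal variances at most one, while every estimator needs $d^{\Omega(1)}$ samples if the same marginals are only sub-Gaussian. More generally, we give upper and lower bounds of the same form on the worst-case sample cost of every resilience function. The upper bound comes with a confidence ball built from order statistics of block means. The lower bound uses random algebraic curves and list decoding.

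## 1 Introduction

When each observation requires a survey or an experiment, we want a valid confidence set for the mean from as few observations as possible. In one dimension, almost any standard tail assumption gives an interval within a constant factor of the Gaussian one. For a vector of quantities, it is natural to impose such an assumption on every linear summary and hope for the same outcome.

Zhao, Yeh and Ermon (2020) develop this approach for problems with side information. They subtract a control variate with known mean and assume that the residual is *resilient*, a condition that covers bounded, sub-Gaussian and bounded-moment marginals. They then bound the mean by order statistics. Their bound holds in every norm and has no dimension factor. However, it compares the norm of the mean with the norm of a single observation, so it does not shrink to zero as data accumulate. They conclude by asking whether a better trade-off exists or is impossible.

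We answer this question for general norms, at a fixed confidence level. Applying order statistics to block means keeps their correction term and makes the ball shrink. The harder issue is how many samples are needed before any valid ball becomes small.

Let $\bar s(u)$ be the resilience bound for events of probability $e^{-u}$. Among norms in which $K$ samples suffice for Gaussian data, we show that the worst-case sample cost is

$$
K\cdot M,\qquad M=\min\big\{\bar s(2^{\Theta(K)}),\ 2^{\Theta(K)}\big\},
$$

up to a factor of order $\log 2M$. This is linear in $K$ exactly when the resilience function is bounded. It is $2^{\Theta(K)}$ for sub-Gaussian marginals, just as it is for marginals with only a finite variance. The lower bound applies to all estimators, with no limit on computation and no corrupted data.

## 2 Problem Setup

We observe $m$ independent copies of $(Y,\tilde Y)$, where $Y\in\mathbb R^d$ is the target and $\tilde Y$ is a control variate with known mean. Given a norm $\|\cdot\|$ and $\zeta\in(0,1)$, an algorithm must output $\hat\mu$ and $\hat\rho$ such that

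$$
\Pr\big[\|\hat\mu-\mathbb E Y\|>\hat\rho\big]\le\zeta. \tag{1}
$$

This amounts to estimating the mean of $Z=Y-\tilde Y$. For lower bounds we take $\tilde Y=0$.

Let $\mathcal B_*$ be the set of linear functionals $v$ with $|v(w)|\le\|w\|$ for all $w$. The *marginals* of $Z$ are the variables $v(Z)$ for $v\in\mathcal B_*$. We write $\sigma^2(Z)$ for their largest variance. The letters $c,C$ denote positive absolute constants.

### 2.1 The Gaussian Baseline

Define the Gaussian complexity of the norm by

$$
\kappa=\sup\big\{\mathbb E\|G\|^2:\ G\text{ a centered Gaussian vector},\ \sigma(G)\le1\big\}.
$$

For Gaussian data with $\sigma\le1$ and unknown covariance, the sample mean has error $O(\sqrt{\kappa/m})$ at fixed confidence. No estimator does better (Depersin and Lecué, 2021). For example, $\kappa=d$ for $\ell_2^d$ and $\kappa=\Theta(\log d)$ for $\ell_\infty^d$.

Every norm on $\mathbb R^d$ is within a factor of two of a Euclidean norm on some subspace of dimension $c\log d$ (Milman, 1971). Placing a Gaussian on that subspace gives

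$$
\kappa\ge c\log d. \tag{2}
$$

### 2.2 Resilience

Throughout, $s:[0,1)\to[1,\infty)$ is non-decreasing and $\bar s(u)=s(1-e^{-u})$. The condition $s\ge1$ fixes the scale.

**Definition 1** (Steinhardt et al., 2018; Zhao et al., 2020). $Z$ is *$s$-resilient* if

$$
\mathbb E[v(Z)\mid B]-\mathbb E[v(Z)]\le s(\epsilon)
$$

for all $v\in\mathcal B_*$, all $\epsilon\in[0,1)$ and all events $B$ with $\Pr[B]\ge1-\epsilon$. Events may use auxiliary randomness, so that atoms can be split. We write $\mathcal P_s$ for the $s$-resilient distributions with $\sigma\le1$.

Conditioning on a tail event shows that

$$
\Pr\big[v(Z-\mathbb EZ)>\bar s(u)\big]\le e^{-u}\qquad\text{for all }v\in\mathcal B_*. \tag{3}
$$

Thus $\bar s(u)=\max\{1,\sqrt u\}$ makes every marginal sub-Gaussian with an absolute constant. In $\ell_2^d$ and in $\ell_\infty^d$, this assumption gives the sample mean the Gaussian rate.

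## 3 Confidence Sets in General Norms

### 3.1 Estimation by Order Statistics of Block Means

Let $n=\lceil13\log(1/\zeta)\rceil$, assume $m>n$, and put $b=\lfloor m/(n+1)\rfloor$. The algorithm has three steps.

**1)** Compute the means $\bar Z_0,\dots,\bar Z_n$ of disjoint blocks of $b$ residuals.

**2)** Set $r=\frac5b\,s\big(1-\frac1{2b}\big)$.

**3)** Output $\hat\mu=\mathbb E\tilde Y+\bar Z_0$ and $\hat\rho=r+\max_{1\le j\le n}\|\bar Z_j-\bar Z_0\|$.

**Proposition 1.** *If $Z$ is $s$-resilient, the output satisfies Eq.(1).*

*Proof.* See Appendix.

The correction $r$ does not depend on the norm or the dimension. It is $O(\log(1/\zeta)/m)$ for bounded $s$, as in Zhao et al. (2020). The other term of $\hat\rho$ adapts to the quality of the control variate, and it now vanishes as $m$ grows.

**Proposition 2.** *Let $Z$ have finite variance, let $\sigma=\sigma(Z)$, and let $H^2=\mathbb E\max_{i\le b}\|Z_i-\mathbb EZ\|^2$. Then*

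$$
\big(\mathbb E\|\bar Z_0-\mathbb EZ\|^2\big)^{1/2}\le\Delta:=\min\Big\{\sigma\sqrt{\tfrac db},\ \ C\Big(\sigma\sqrt{\tfrac\kappa b}+\frac{\kappa H}b\Big)\Big\},
$$

*and $\mathbb E\hat\rho\le r+2\sqrt n\,\Delta$.*

*Proof.* See Appendix.

The term $\kappa H/b$ has no Gaussian counterpart. It can be large even for light-tailed marginals, because each observation may be extreme in a different direction. One might expect a better estimator to remove it. Our main result shows that none can.

### 3.2 A Lower Bound for All Estimators

**Theorem 1.** *Let $t$ be a sufficiently large power of two and let $d=t^{30}$. Let $J\ge1$ be an integer and let $M\ge1$, with $JM\le t/100$. There are a norm on $\mathbb R^d$ and a finite family of distributions with the following properties.*

1. *The norm has $\kappa\le C(\log d+J\log 2M)$.*
2. *Every member of the family satisfies $\|Z-\mathbb EZ\|\le M$, and belongs to $\mathcal P_s$ for every $s$ with $\bar s(t)\ge M$.*
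3. *For every $J\le m\le t/100$ and every possibly randomized estimator $\hat\mu$ using $m$ samples, some member of the family has*
$$
\Pr\Big[\|\hat\mu-\mathbb EZ\|\le\frac{JM}{500\,m}\Big]\le e^{-t}.
$$

*Proof.* See Appendix.

On that distribution, any algorithm satisfying Eq.(1) must report $\hat\rho>JM/(500m)$ with probability at least $1-\zeta-e^{-t}$. When $J\log2M\ge\log d$, this is at least $c\kappa M/(m\log 2M)$. So the last term of Proposition 2 is optimal up to the factor $\log 2M$.

In the construction, the mean is supported on the graph of a hidden bivariate polynomial over a finite field. Each observation reveals the polynomial along a random curve, and a few curves do not determine it. There are so many curves that a fixed marginal almost never encounters one on which it is large, which makes the tails light.

The main work is to bound $\kappa$. The norm has to separate exponentially many polynomials, and yet no choice of Gaussian covariance may exploit them. We show that a fixed vector correlates with a typical polynomial only through a few algebraic curves, and that distinct curves are nearly orthogonal.

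Taking $J=1$ and $M=\sqrt t$ gives the following.

**Corollary 1.** *For infinitely many $d$ there is a norm on $\mathbb R^d$ such that, for every $m\le d^{1/30}/100$:*

- *the sample mean has expected error at most $C\sqrt{(\log d)/m}$ for every Gaussian with $\sigma\le1$;*
- *every estimator has error greater than $d^{1/60}/(500m)$, with probability $1-o(1)$, on some distribution with $\sigma\le1$ whose marginals are all $O(1)$-sub-Gaussian.*

At $m=\lfloor d^{1/120}\rfloor$, the first error tends to zero and the second tends to infinity. By Eq.(2), this norm is as easy for Gaussian data as any norm on $\mathbb R^d$ can be, up to a constant.

### 3.3 Rate Comparison

The *sample cost* of $s$ in a given norm is the least $m$ for which some estimator has error at most $1/500$ with probability at least $3/4$, for every distribution in $\mathcal P_s$. Let $N_s(K)$ be the supremum of this cost over all norms with $\kappa\le K$, in all dimensions. For Gaussian data the corresponding quantity is $\Theta(K)$.

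**Theorem 2.** *Write $M_a=\min\{\bar s(2^{aK}),2^{aK}\}$. For every $s$ and every $K\ge C$,*

$$
c\,\frac{K M_c}{\log 2M_c}\ \le\ N_s(K)\ \le\ C\,K M_C .
$$

*In particular, $N_s(K)=O(K)$ if $s$ is bounded, and $N_s(K)/K\to\infty$ otherwise.*

*Proof.* See Appendix.

| Marginals of $Z$ | Order of $\bar s(u)$ | Worst-case sample cost |
|---|---|---|
| Gaussian | not applicable | $\Theta(K)$ |
| Bounded | $1$ | $\Theta(K)$ |
| Doubly exponential tails | $\log u$ | between $cK^2/\log K$ and $CK^2$ |
| Sub-Gaussian | $\sqrt u$ | $2^{\Theta(K)}$ |
| Finite variance | $e^{u/2}$ | $2^{\Theta(K)}$ |

*Table 1: Sample cost over norms of Gaussian complexity at most $K$.*

## 4 Related Work

Resilience was introduced by Steinhardt et al. (2018) for estimation with corrupted data, and extended by Zhu et al. (2019). Zhao et al. (2020) connected it to order statistics. Proposition 1 uses their observation that it suffices to control the one functional that attains the norm. We combine this with the inequality of Feige (2006). Extremes of independent block estimates also underlie the confidence regions of Kuchibhotla et al. (2024). Proposition 2 follows the self-bounding argument of Rudelson (1999).

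Lugosi and Mendelson (2019) bound the error of heavy-tailed mean estimation in any norm by Gaussian terms and a Rademacher average. Depersin and Lecué (2021) identify the exact order of the Gaussian rate. Bartl and Mendelson (2025) obtain Gaussian bounds for uniform mean estimation over centered classes, given a norm equivalence and approximate $L_2$ distances. The closest lower bound we know is by Aden-Ali et al. (2026), who show that heavy-tailed distributions create a non-Gaussian obstruction in $\ell_p$ norms. Theorem 1 needs no heavy tails. It also compares against the worst Gaussian covariance, and it applies at sample sizes exponentially larger than $\kappa$.

Our result is consistent with the comparison theorem of Talagrand (1987). That theorem gives the Gaussian rate when every linear functional is sub-Gaussian at the scale of *its own standard deviation*. Resilience controls each functional at the scale of its dual norm. Corollary 1 shows that these two assumptions can differ exponentially in sample cost.

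The step in which we interpolate a polynomial and factor it comes from the list decoder of Sudan (1997). Our use of near-orthogonality resembles the Johnson bound. Codes were applied to the geometry of norms, for a different purpose, by Briët et al. (2012).

## 5 Conclusion

Order statistics of block means give confidence balls that are valid under resilience in every norm and that shrink with more data. Matching the Gaussian sample cost in every norm is impossible for any unbounded resilience function, and for sub-Gaussian marginals the loss is exponential.

Our hard norms are built for the purpose, and we have not optimized the exponents. It remains open to close the factor $\log 2M$ and to characterize the sample cost of each individual norm.

## Appendix: Proofs

We use symmetrization, contraction and Gaussian concentration in their standard forms (Ledoux and Talagrand, 1991).

### Proof of Proposition 1

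Feige's inequality states that independent nonnegative variables $U_1,\dots,U_b$ with common mean $\lambda>0$ satisfy $\Pr[\sum_iU_i<(b+1)\lambda]\ge1/13$.

Condition on $\bar Z_0$, and choose $v\in\mathcal B_*$ with $v(\mathbb EZ-\bar Z_0)=\|\mathbb EZ-\bar Z_0\|$. Put $X=v(Z-\mathbb EZ)$, $\eta=1/(2b)$, $a=s(1-\eta)$ and $A=\{X>a\}$. By Eq.(3), $\Pr[A]\le\eta$.

Let $B$ be the union of $A$ with an independent event of probability $\eta$. Then $\eta\le\Pr[B]\le2\eta$. Since $\mathbb EX=0$, resilience gives

$$
(1-\eta)\,\mathbb E[X1_A]=\mathbb E[X1_B]\le2\eta a .
$$

Hence $\mathbb E(X-a)_+\le2a/b$, and $U=(a-X)_+$ has mean in $[a,a(1+2/b)]$. Also $X\ge a-U$. By Feige's inequality, each block $j\ge1$ independently satisfies

$$
v(\bar Z_j-\mathbb EZ)\ge a-a(1+\tfrac1b)(1+\tfrac2b)\ge-r
$$

with probability at least $1/13$. Some block does so with probability at least $1-(12/13)^n\ge1-\zeta$. For that block,

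$$
\|\mathbb EZ-\bar Z_0\|\le v(\bar Z_j-\bar Z_0)+r\le\hat\rho. \qquad\blacksquare
$$

### Proof of Proposition 2

Let $\Sigma$ be the covariance of $Z$. On the range of $\Sigma$ we have $\|w\|\le\sigma\|\Sigma^{-1/2}w\|_2$. This gives the bound $\sigma\sqrt{d/b}$.

Let $X_i=Z_i-\mathbb EZ$, let $\varepsilon_i$ be independent random signs, and put

$$
A^2=\mathbb E\Big\|\frac1b\sum_{i\le b}\varepsilon_iX_i\Big\|^2,\qquad \hat\sigma^2=\sup_{v\in\mathcal B_*}\frac1b\sum_{i\le b}v(X_i)^2 .
$$

By Jensen's inequality, replacing the signs by standard Gaussians costs a factor of at most $\pi/2$. Applying the definition of $\kappa$ conditionally on the sample then gives $A^2\le\frac{\pi\kappa}{2b}\mathbb E\hat\sigma^2$.

On the range of the values $v(X_i)$, the square function is Lipschitz with constant $2\max_i\|X_i\|$. Symmetrization, contraction and Cauchy–Schwarz therefore give $\mathbb E\hat\sigma^2\le\sigma^2+8HA$. Solving the resulting quadratic inequality yields $A\le C(\sigma\sqrt{\kappa/b}+\kappa H/b)$. By symmetrization, $\mathbb E\|\bar Z_0-\mathbb EZ\|^2\le4A^2$.

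Finally, $\mathbb E\max_{1\le j\le n}\|\bar Z_j-\mathbb EZ\|\le\sqrt n\,\Delta$, and the triangle inequality gives the bound on $\mathbb E\hat\rho$. $\blacksquare$

### Proof of Theorem 1

Let $q=t^{10}$ and let $\mathbb F$ be the field with $q$ elements. It has characteristic two. Index the $d=q^3$ coordinates by points $(x,y,a)\in\mathbb F^3$. A *slice* is the set of points with a given $x$. For $w\in\mathbb R^d$ and $A\subseteq\mathbb F^3$, write

$$
w[A]=\frac1q\sum_{\omega\in A}w(\omega),\qquad |w|^2=\frac1q\sum_{\omega}w(\omega)^2 .
$$

**Surfaces and curves.** Let $\mathcal C$ be the space of polynomials $P\in\mathbb F[x,y]$ with $\deg_xP<t^2$ and $\deg_yP<t$. It has $q^{t^3}$ elements, each of total degree less than $2t^2$. The *surface* of $P$ is $S_P=\{(x,y,P(x,y)):x,y\in\mathbb F\}$.

A *curve* is a pair $\Gamma=(Q,\ P\bmod Q)$, where $P,Q\in\mathcal C$ and $Q$ is irreducible, taken up to scalars, with $\deg_yQ\ge1$. Put $\deg\Gamma=\deg_yQ$. We also write $\Gamma$ for the point set $\{(x,y,P(x,y)):Q(x,y)=0\}$. Then

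$$
|\Gamma|\le q\deg\Gamma,\qquad |\Gamma\cap\Gamma'|\le4t^4\quad\text{for distinct curves }\Gamma,\Gamma'. \tag{4}
$$

For the first bound, irreducibility prevents $Q(x_0,\cdot)$ from being the zero polynomial for any $x_0$. The second is Bézout's theorem: two coprime polynomials have at most as many common zeros as the product of their degrees. We apply it to $Q$ and $Q'$ if these differ, and to $Q$ and $P-P'$ otherwise.

**The distributions.** Fix $P\in\mathcal C$. Draw $h\in\mathbb F[x]$ uniformly from the $q^t$ polynomials of degree less than $t$. Let $W$ be the indicator vector of the curve

$$
\Gamma_{h,P}=\{(x,\,h(x),\,P(x,h(x))):x\in\mathbb F\},
$$

which corresponds to $Q=y-h(x)$. The family consists of the laws of $Z=W/4$, one for each $P$. Since each $h(x)$ is uniform on $\mathbb F$, the mean of $Z$ is $\mu_P=1_{S_P}/(4q)$.

**The norm.** We set $\|w\|=\max_{f\in F_0\cup F_1\cup F_2}|f(w)|$ for three finite sets of functionals.

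The set $F_0$ consists of the $d$ functionals

$$
w\mapsto\sum_{y,a}\chi(y,a)\,w(x,y,a),
$$

where $x\in\mathbb F$ and $\chi:\mathbb F^2\to\{\pm1\}$ is an additive character. By Parseval's identity, for each $x$ the average of their squares over $\chi$ equals $\sum_{y,a}w(x,y,a)^2$. In particular, $\|\cdot\|$ is a norm.

Next, form a list $(g_i)_{i\in\mathcal I}$ that contains $\deg\Gamma$ copies of the functional $w\mapsto w[\Gamma]/\deg\Gamma$ for each curve $\Gamma$. Its length is at most $tq^{2t^3}$. Let

$$
F_1=\Big\{M\sum_{i\in I}\pm g_i:\ I\subseteq\mathcal I,\ |I|\le J\Big\},\qquad \Phi(w)=\max_{f\in F_0\cup F_1}|f(w)| .
$$

The set $F_2$ will consist of multiples of the functionals

$$
f_P(w)=w[S_P]-\tfrac1q\,w[\mathbb F^3].
$$

To choose it we need two lemmas.

**Lemma 1.** *Let $\Phi(w)\le1$ and $J\le m\le t/100$. If $P$ is uniform on $\mathcal C$, then*

$$
\Pr\Big[|f_P(w)|>\frac{41m}{JM}\Big]\le q^{-4mt^2}.
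$$

*Proof.* Put $L=40m\le0.4t$ and $\tau=t^{-3}$. By Parseval's identity, the squares of the entries of $w$ sum to at most $1$ on each slice. Let $\Lambda=\{\omega:|w(\omega)|>\tau\}$. Each slice contains at most $t^6$ points of $\Lambda$, and the sum of $|w|$ over those points is at most $t^3$. Write $w=w'+w''$, where $w''=w1_\Lambda$.

*Small entries.* We have $f_P(w')=\frac1q\sum_x\phi_x$, where

$$
\phi_x=\sum_y\xi_{x,y},\qquad \xi_{x,y}=w'(x,y,P(x,y))-\frac1q\sum_aw'(x,y,a).
$$

For fixed $x$, the $\xi_{x,y}$ are centered and $t$-wise independent. They satisfy $|\xi_{x,y}|\le2\tau$ and $\sum_y\mathbb E\xi_{x,y}^2\le1/q\le\tau^2$. Hence $\sum_y\mathbb E|\xi_{x,y}|^j\le(2\tau)^j$ for every $j\ge2$.

Expand $\mathbb E\phi_x^t$ and group the terms by their pattern of equal indices. There are at most $t^t$ patterns. Those with a singleton contribute zero, and each other pattern contributes at most $(2\tau)^t$. Since $t$ is even, Markov's inequality gives

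$$
\Pr[|\phi_x|>1/t]\le(2\tau t^2)^t\le t^{-t/2}.
$$

The polynomials $P(x,\cdot)$ at any $t^2$ distinct values of $x$ are independent. So the probability that at least $t^2$ slices have $|\phi_x|>1/t$ is at most

$$
q^{t^2}\,t^{-t^3/2}=t^{-(t/2-10)t^2}\le t^{-(L+1)t^2}.
$$

By Cauchy–Schwarz, $|\phi_x|\le\sqrt q$ always holds. Outside the event just bounded, we therefore have

$$
|f_P(w')|\le\frac1t+\frac{t^2}{\sqrt q}\le\frac2t. \tag{5}
$$

*Large entries.* Let $A=\Lambda\cap S_P$. Call $P$ *tame* if some nonzero $Q\in\mathcal C$ with $\deg_yQ\le L$ satisfies $Q(x,y)=0$ at all but at most $q/t$ points $(x,y,a)$ of $A$. The polynomials in $\mathcal C$ with $\deg_y\le L$ form a space of dimension $\ell=(L+1)t^2$. Call a sequence of points *independent* if the maps that evaluate a polynomial at their pairs $(x,y)$ are linearly independent on $\mathcal C$.

Suppose $P$ is not tame. Given fewer than $\ell$ points of $A$, some nonzero $Q$ in that space vanishes at all of them. This $Q$ is nonzero at more than $q/t$ points of $A$. Evaluation at any such point lies outside the span of the earlier evaluations. Thus $A$ contains at least $(q/t)^\ell$ independent sequences of length $\ell$.

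On the other hand, a fixed independent sequence in $\Lambda^\ell$ lies on $S_P$ with probability exactly $q^{-\ell}$. Since $|\Lambda|\le qt^6$, taking expectations gives

$$
\Pr[P\text{ is not tame}]\le\Big(\frac tq\Big)^{\ell}\Big(\frac{|\Lambda|}q\Big)^{\ell}\le\Big(\frac{t^7}q\Big)^{\ell}\le t^{-(L+1)t^2}.
$$

Now suppose $P$ is tame. Factor $Q=Q_0(x)\prod_jQ_j^{e_j}$, where the $Q_j$ are distinct irreducibles of positive $y$-degree. Each $Q_j$ lies in $\mathcal C$. The curves $\Gamma_j=(Q_j,P\bmod Q_j)$ lie on $S_P$, and their degrees sum to at most $L$. The difference $f_P(w'')-\sum_jw[\Gamma_j]$ has five sources, each of absolute value at most $1/t$:

- Points of $A$ where $Q\ne0$. There are at most $q/t$, and $|w|\le1$ on each.
- Points of $A$ where $Q_0(x)=0$. These lie in fewer than $t^2$ slices, so they contribute at most $t^5/q$.
- Points of $\bigcup_j\Gamma_j$ outside $A$. These have $|w|\le\tau$, so they contribute at most $L\tau$.
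- Repeated points among the $\Gamma_j$. By Eq.(4), they contribute at most $4t^4L^2/q$.
- The centering term $\frac1qw''[\mathbb F^3]$, which contributes at most $t^3/q$.

The quantity $\sum_j|w[\Gamma_j]|$ is a sum of $|g_i(w)|$ over at most $L$ distinct indices. Any $J$ of these values sum to at most $1/M$, and $L\ge J$. Hence $\sum_j|w[\Gamma_j]|\le L/(JM)$. Together with Eq.(5),

$$
|f_P(w)|\le\frac{40m}{JM}+\frac7t\le\frac{41m}{JM},
$$

except with probability $2t^{-(L+1)t^2}\le t^{-Lt^2}=q^{-4mt^2}$. $\square$

**Lemma 2.** *For each $J\le m\le t/100$ there is a set $\mathcal C_m\subseteq\mathcal C$ of size $q^{3mt^2}$ with the following property. For every $w$ with $\Phi(w)\le1$, fewer than $d$ elements $P\in\mathcal C_m$ have $|f_P(w)|>50m/(JM)$.*

*Proof.* The set $\{\Phi\le1\}$ lies in $[-1,1]^d$. Split this cube into $(2q^2)^d$ cells of side $q^{-2}$, and pick one point of the set from each cell that meets it. Within a cell, each $f_P$ varies by at most $2/q\le m/(JM)$. It therefore suffices to treat the chosen points, with threshold $41m/(JM)$.

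Draw $N=q^{3mt^2}$ polynomials independently and uniformly. By Lemma 1, the probability that at least $d$ of them exceed the threshold at some chosen point is at most

$$
(2q^2)^d\,N^d\,q^{-4mt^2d}=(2q^{2-mt^2})^d<\tfrac12 .
$$

The probability of a repeated polynomial is at most $N^2q^{-t^3}<\frac12$. So a suitable set exists. $\square$

We complete the definition of the norm with

$$
F_2=\Big\{\frac{JM}{50m}\,f_P:\ J\le m\le t/100,\ P\in\mathcal C_m\Big\}.
$$

By Lemma 2 and homogeneity, for every $u>0$,

$$
\Phi(w)\le u\quad\Longrightarrow\quad\#\{f\in F_2:|f(w)|>u\}\le td. \tag{6}
$$

**Part 1: the Gaussian complexity.** Let $G$ be any centered Gaussian vector with $\sigma(G)\le1$. Every functional in $F_0\cup F_1\cup F_2$ has variance at most $1$ under $G$. Thus $\mathbb E\max_{F_0}|f(G)|\le\sqrt{2\log2d}$, and Parseval's identity gives $\mathbb E|G|^2\le1$.

For $F_1$, consider the Gram matrix of the $g_i$ in the inner product associated with $|\cdot|$. By Eq.(4), an entry is at most $1/\deg\Gamma$ when both indices belong to the same curve $\Gamma$, and at most $4t^{-6}$ otherwise. Every principal submatrix of order at most $T_0=t^6/4$ therefore has row sums at most $2$. It follows that

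$$
\sum_{i\in I}g_i(w)^2\le2|w|^2\qquad\text{whenever }|I|\le T_0 .
$$

Number the $g_i$ in order of decreasing variance under $G$. Taking expectations gives $\operatorname{Var}g_i(G)\le2/\min\{i,T_0\}$. Put $T=\lceil JM^4\rceil$. We bound $\mathbb E\max_{F_1}|f(G)|$ by the contributions of three ranges of indices.

- *Indices $i\le T$.* At most $(2eT/J)^J$ members of $F_1$ use only these indices, and each has variance at most $1$. The contribution is at most $C\sqrt{J\log2M}$.
- *Indices $T<i\le T_0$.* Here $\sum_i\mathbb Eg_i(G)^4\le12/T$. By Hölder's inequality, the contribution is at most $MJ^{3/4}(12/T)^{1/4}\le2\sqrt J$.
- *Indices $i>T_0$.* Each variance is at most $8t^{-6}$. The contribution is at most $JM\sqrt{16\,t^{-6}\log(2|\mathcal I|)}\le C$.

Hence $u:=4\,\mathbb E\Phi(G)+1$ is at most $C\sqrt{\log d+J\log2M}$. By Markov's inequality, the event $E=\{\Phi(G)\le u\}$ has probability at least $3/4$.

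The set $F_2$ is too large for a direct union bound, so we use Eq.(6). Fix $f\in F_2$ such that $X=f(G)$ has positive variance, and let $\varphi$ be the density of $X$. Write $G=Xw_0+G'$, where $w_0$ is a fixed vector and $G'$ is a centered Gaussian independent of $X$. The set $\{\Phi\le u\}$ is convex and symmetric. By the theorem of Anderson (1955), the function $\psi(z)=\Pr[\Phi(zw_0+G')\le u]$ is even and non-increasing in $|z|$.

Since $\operatorname{Var}X\le1$, we have $\varphi(z+\lambda)\le e^{-\lambda^2/2}\varphi(z)$ for $z,\lambda\ge0$. Therefore

$$
\Pr[|X|>u+\lambda,\ E]=2\int_u^\infty\psi(z+\lambda)\varphi(z+\lambda)\,dz\le e^{-\lambda^2/2}\Pr[|X|>u,\ E].
$$

Summing over $f\in F_2$ and applying Eq.(6) gives

$$
\Pr\Big[\max_{F_2}|f(G)|>u+\lambda,\ E\Big]\le td\,e^{-\lambda^2/2}.
$$

With $\lambda=\sqrt{2\log(4td)}$, we obtain $\Pr[\|G\|\le u+\lambda]\ge1/2$. Since $\sigma(G)\le1$, Gaussian concentration about the median gives $(\mathbb E\|G\|^2)^{1/2}\le u+\lambda+C$. This proves Part 1.

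**Part 2: the tails.** Fix $P$ and put $\eta=tq^{-t}$. We claim that for each $f\in F_0\cup F_1\cup F_2$, the variable $f(W)$ is a constant plus a variable $\xi$ with

$$
|\xi|\le2M,\qquad\Pr[|\xi|>1]\le\eta. \tag{7}
$$

If $f\in F_0$, then $f(W)=\pm1$, because $\Gamma_{h,P}$ has exactly one point in each slice.

If $f\in F_1$, then Eq.(4) gives $0\le g_i(W)\le4t^{-6}$ for all indices except the single index of the curve $\Gamma_{h,P}$, where $g_i(W)=1$. Distinct $h$ give distinct curves, so that index appears in $f$ with probability at most $Jq^{-t}$. We have $|f(W)|\le1$ when it does not appear, and $|f(W)|\le M+1$ when it does.

If $f\in F_2$, then $f=Rf_{P'}$ for some $P'$ and some $0<R\le M$. Moreover,

$$
f_{P'}(W)=\frac1q\,\#\{x:(P-P')(x,h(x))=0\}-\frac1q .
$$

This is constant when $P'=P$. Otherwise $P-P'$ is a nonzero polynomial in $y$, of degree less than $t$, over the integral domain $\mathbb F[x]$. It therefore has fewer than $t$ roots $h$. For every other $h$, the polynomial $(P-P')(x,h(x))$ is nonzero and has degree less than $2t^2$, so the count is less than $2t^2$. This proves Eq.(7).

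Now let $B$ be an event of probability $\beta>0$. By Eq.(7),

$$
\big|\mathbb E[\xi\mid B]-\mathbb E\xi\big|\le\min\{4M,\ 2+4M\eta/\beta\}.
$$

The right side is at most $4$ when $\beta\ge e^{-t}$, because $2M\eta\le e^{-t}$. Also $|\xi-\mathbb E\xi|\le4M$ and $\mathbb E\xi^2\le1+4M^2\eta\le2$.

The set $\mathcal B_*$ is the convex hull of $\pm(F_0\cup F_1\cup F_2)$, so these bounds extend to all marginals by convexity. Dividing by $4$ gives $\sigma(Z)\le1$ and $\|Z-\mathbb EZ\|\le M$. It also shows that conditioning shifts a marginal mean of $Z$ by at most $1$ when $\beta\ge e^{-t}$, and by at most $M$ for any $\beta$. Hence $Z$ is $s$-resilient whenever $\bar s(t)\ge M$. This proves Part 2.

**Part 3: the estimation error.** By the Schwartz–Zippel lemma, distinct $P,P'\in\mathcal C_m$ agree on at most a fraction $2t^2/q$ of $\mathbb F^2$. Hence

$$
\|\mu_P-\mu_{P'}\|\ge\frac{JM}{50m}\,f_P(\mu_P-\mu_{P'})\ge\frac{JM}{200m}\Big(1-\frac{2t^2}q\Big)>\frac{JM}{250m}.
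$$

Any output $\hat\mu$ is therefore within $JM/(500m)$ of $\mu_P$ for at most one $P\in\mathcal C_m$.

Draw $P$ uniformly from $\mathcal C_m$. Condition on $h_1,\dots,h_m$ and on the estimator's randomness, all of which are independent of $P$. The data are then determined by the $m$ polynomials $P(x,h_i(x))$, each of degree less than $2t^2$. So the estimator has at most $q^{2mt^2}$ possible outputs. Its probability of success is at most

$$
\frac{q^{2mt^2}}{|\mathcal C_m|}=q^{-mt^2}\le e^{-t}.
$$

Some fixed $P$ has success probability no greater than this average. This proves Part 3. $\blacksquare$

### Proof of Theorem 2

*Lower bound.* Take $t=4^{\lceil cK\rceil}$, $M=M_c$ and $J=\lceil\log t/\log2M\rceil$. Then $M\le\min\{\bar s(t),\sqrt t\}$. For large $K$ we have $JM\le t/100$ and $J\log2M\le2\log t$. If $c$ is small enough, the norm of Theorem 1 has $\kappa\le C\log t\le K$, and its family lies in $\mathcal P_s$.

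Apply Part 3 with $m=\lfloor JM\rfloor\ge J$. No estimator with this many samples, or fewer, attains error $1/500$ with probability $3/4$ on the whole family. Thus $N_s(K)\ge JM\ge cKM_c/\log2M_c$.

*Upper bound.* Consider a norm with $\kappa\le K$. By Eq.(2), $d\le2^{CK}$. By the first bound in Proposition 2 and Chebyshev's inequality, the sample mean succeeds with $m_1=10^6d$ samples.

Next let $X=Z-\mathbb EZ$, $u=C_1d$ and $M=2\bar s(u)$. The set $\mathcal B_*$ has a $\frac12$-net of size at most $5^d$, and $\|X\|$ is at most twice the maximum of $v(X)$ over this net. By Eq.(3),

$$
p:=\Pr[\|X\|>M]\le5^de^{-u}.
$$

Choose the absolute constant $C_1$ so that $m_1p\le1/8$. This also gives $\sqrt p\le10^{-3}$. The truncated vector $X'=X1_{\{\|X\|\le M\}}$ satisfies $\sigma(X')\le1$, $\|X'-\mathbb EX'\|\le2M$ and, by Cauchy–Schwarz, $\|\mathbb EX'\|\le\sqrt p$.

Let $m_2=\lceil C_2\kappa M\rceil$ for a large absolute constant $C_2$. By the second bound in Proposition 2, the mean of $m_2$ copies of $X'$ is within $10^{-3}$ of $\mathbb EX'$ with probability at least $7/8$. If $m_2\le m_1$, then with probability at least $7/8$ no observation is truncated, so the ordinary sample mean also succeeds with $m_2$ samples. The sample cost is therefore at most $\min\{m_1,m_2\}\le CKM_C$.

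Finally, $M_C$ is bounded in $K$ when $s$ is bounded, and $M_c\to\infty$ when $s$ is unbounded. This gives the last assertion. $\blacksquare$
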